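\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}
\title[A Short Proof of the GMM Asymptotics for mmfOU]{Generalized Method of Moments for multi-mixed Fractional Ornstein--Uhlenbeck Processes: A Short Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

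\begin{abstract}
We give an elementary proof that the generalized method of moments (GMM) estimator for a finitely mixed fractional Ornstein--Uhlenbeck process is strongly consistent and asymptotically normal. The main step is that $2n+1$ autocovariances at a small fixed step determine the $2n+1$ parameters. It follows from Rolle's theorem and one Laplace transform. The original statement of Almani and Sottinen needs three corrections, each of which we justify.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sect:introduction}

The equation
\begin{equation}\label{eq:Langevin}
\dd U_t=-\lambda U_t\,\dd t+\dd X_t
\end{equation}
goes back to Langevin's work on a particle suspended in a fluid. Its stationary solution is the Ornstein--Uhlenbeck process when $X$ is a Brownian motion, and the fractional Ornstein--Uhlenbeck (fOU) process of Cheridito, Kawaguchi and Maejima \cite{CKM} when $X$ is a fractional Brownian motion $B^H$. Almani and Sottinen \cite{AS23} took for $X$ a sum of independent fractional Brownian motions. For $X=\sum_{k=1}^n\sigma_kB^{H_k}$, the stationary solution $U^n$ is their multi-mixed fOU (mmfOU) process, with parameter
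\[
\theta=(\lambda;\bH;\bsigma)=(\lambda;H_1,\ldots,H_n;\sigma_1,\ldots,\sigma_n).
\]

Barboza and Viens \cite{BV} developed GMM estimation for stationary Gaussian processes observed at a fixed step $\alpha$, and applied it with $n=1$. The hard part is to show that the moments determine the parameter. For $n=1$, Haress and Hu \cite{HH} supported this numerically, and Haress and Richard \cite[Proposition 2.11]{HR} proved it for small steps when one of the three parameters is known. For general $n$, Almani and Sottinen \cite[Theorems 1--3]{AS24} state that the first $2n+1$ autocovariances determine $\theta$ for small $\alpha$, and deduce that the GMM estimator is consistent and asymptotically normal. Their argument uses a P-matrix lemma modelled on \cite{BV}, the Gale--Nikaido univalence theorem, and the limit theorems of \cite{BV}, which rest on the Breuer--Major theorem. The P-matrix step fails as printed, since the first diagonal entry of the Jacobian, $\partial_\lambda\operatorname{Var}U^n_0$, is negative.

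Our proof uses none of these tools. The autocovariance solves a Volterra equation whose right-hand side is a sum of powers of $t$. If two parameters have the same moments, the difference of their power sums is controlled by the difference of their values of $\lambda^2$. A Laplace transform gives a reverse bound, and for small $\alpha$ the two bounds force both differences to vanish. The same lemma shows that the Jacobian is non-singular. The limit theorems then reduce to diagonalizing a Gaussian quadratic form.

We prove all three theorems of \cite{AS24}, with the following corrections.
\begin{enumerate}
\item The Hurst indices are listed in increasing order, and the true ones are distinct. Otherwise even the law of $U^n$ does not determine $\theta$: one can permute the components, or move variance between two with the same index.
\item The filters must retain the identifying moments. Our condition \eqref{eq:filters} covers the two families named in \cite{AS24}, of orders $0,\ldots,L$ and $1,\ldots,2n+1$. The rank condition stated there is not sufficient (Example~\ref{ex:filters}).
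\item The formula for the limiting covariance $\Lambda$ is amended (Remark~\ref{rem:Lambda}).
\end{enumerate}
We keep the standing assumption of \cite{AS24} that the $H_k$ lie in a compact interval $[H_{\inf},H_{\sup}]\subset(0,1)$; it cannot be dropped (Example~\ref{ex:Hurst}). The restriction $\lambda<\exp\Psi(2H_{\inf}+1)$, with $\Psi$ the digamma function, is relaxed to an arbitrary upper bound on $\lambda$.

Section~\ref{sect:estimation} defines the estimator. Consistency is proved in Section~\ref{sect:consistency} and asymptotic normality in Section~\ref{sect:normality}. Section~\ref{sect:examples} contains the two examples, which the proofs do not use.

\section{Generalized Method of Moments Estimation}\label{sect:estimation}

Fix $n\ge1$, $h\in(0,\frac12)$ and $\bar\lambda>0$, and put
\[
\Upsilon=\big\{\theta:\ 0<\lambda<\bar\lambda,\quad h<H_1\le\cdots\le H_n<1-h,\quad \sigma_1,\ldots,\sigma_n>0\big\}.
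\]
For suitable $h$ and $\bar\lambda$ this contains the parameter region of \cite{AS24}, up to relabelling. The interior points of $\Upsilon$ are those with distinct Hurst indices.

By \cite[Remark 2.4]{CKM} and independence, $U^n$ has autocovariance
\begin{equation}\label{eq:spectral}
\rho_\theta(t)=\int_\R\cos(tx)f_\theta(x)\,\dd x,\qquad
f_\theta(x)=\sum_{k=1}^n\sigma_k^2c_{H_k}\frac{|x|^{1-2H_k}}{x^2+\lambda^2},
\end{equation}
where $c_H=\Gamma(1+2H)\sin(\pi H)/(2\pi)$. In particular
\[
\rho_\theta(0)=\tfrac12\sum_{k=1}^n\sigma_k^2\Gamma(1+2H_k)\lambda^{-2H_k}.
\]
By dominated convergence $\rho_\theta(t)$ is smooth in $\theta$, and its $\theta$-derivatives are bounded and continuous in $t$, locally uniformly in $\theta$. For $t\ge0$ write
\[
w_\theta(t)=\rho_\theta(0)-\rho_\theta(t),\quad
v_\theta(t)=\tfrac12\sum_{k=1}^n\sigma_k^2t^{2H_k},\quad
JF(t)=\int_0^t(t-s)F(s)\,\dd s.
\]
The operator $J$ sends $\cos(tx)$ to $(1-\cos tx)/x^2$, and the constant $c_H$ satisfies $c_H\int_\R(1-\cos tx)|x|^{-1-2H}\dd x=t^{2H}/2$. Hence
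\begin{equation}\label{eq:variance}
v_\theta(t)=\int_\R(1-\cos tx)\Big(1+\frac{\lambda^2}{x^2}\Big)f_\theta(x)\,\dd x
=w_\theta(t)+\lambda^2J\rho_\theta(t),
\end{equation}
and $0\le w_\theta\le v_\theta$. This known identity equates the variances in the integrated form of \eqref{eq:Langevin}; a matrix version is used for drift estimation in \cite{VVITT}.

We treat two moment maps $\Phi:\Upsilon\to\R^{2n+1}$ together:
\begin{align*}
\text{(a)}\quad&\Phi(\theta)=\big(\rho_\theta(0),\rho_\theta(\alpha),\ldots,\rho_\theta(2n\alpha)\big)^\top,\\
\text{(b)}\quad&\Phi(\theta)=\big(w_\theta(\alpha),w_\theta(2\alpha),\ldots,w_\theta((2n+1)\alpha)\big)^\top.
\end{align*}
The first is the map of \cite{AS24}. The second is needed for filters of positive order, which see only the increments of $U^n$.

\begin{dfn}
A vector $\ba=(a_0,\ldots,a_L)\in\R^{L+1}$ is a \emph{filter of order} $l\ge1$ if $\hat a(x)=\sum_ka_k\e^{-\ii kx}$ has a zero of order exactly $l$ at $x=0$. The filter of order $0$ is $(1,0,\ldots,0)$.
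\end{dfn}

Let $L\ge2n+1$, take filters $\ba^1,\ldots,\ba^d$, and set
\[
\varphi_\ell(t)=\sum_{k=0}^La^\ell_kU^n_{t-k\alpha},\qquad
V_\ell(\theta)=\E_\theta[\varphi_\ell(t)^2]=\sum_{k=0}^Lb^\ell_k\rho_\theta(k\alpha),
\]
where $|\hat a^\ell(x)|^2=\sum_kb^\ell_k\cos kx$. With $V=(V_1,\ldots,V_d)^\top$, we assume that
\begin{equation}\label{eq:filters}
\Phi=\Pi V\quad\text{for a constant matrix $\Pi$, in case (a) or in case (b).}
\end{equation}
Filters of distinct orders have linearly independent vectors $(b^\ell_k)_k$, since the functions $|\hat a^\ell|^2$ vanish to distinct orders at $0$. So for \emph{any} filters of orders $1,\ldots,L$ these vectors span the hyperplane $\sum_kb_k=0$, and \eqref{eq:filters} holds in case (b). For the finite differences of orders $0,\ldots,2n$ it holds in case (a). Adding further filters preserves it.

Let $\Theta$ be any subset of $\Upsilon$ containing the true parameter $\theta_0$. Given observations at $0,\alpha,\ldots,N\alpha$ and a symmetric positive-definite matrix $A$, put $|z|_A^2=z^\top Az$ and
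\[
\hat\bg_N(\theta)=\frac1{N-L+1}\sum_{j=L}^N\big(\varphi_\ell(j\alpha)^2\big)_{\ell=1}^d-V(\theta),
\qquad \hat Q_N(\theta)=|\hat\bg_N(\theta)|_A^2.
\]
A \emph{GMM estimator} is a measurable $\hat\theta_N\in\Theta$ with
\begin{equation}\label{estimator}
\hat Q_N(\hat\theta_N)\le\inf_{\Theta}\hat Q_N+N^{-2}.
\end{equation}
This includes the exact minimizer used in \cite{AS24}. The tolerance ensures existence even when $\Theta$ is not compact, for instance when $\Theta=\Upsilon$. We abbreviate $Z_N=\hat\bg_N(\theta_0)$.

\section{Consistency}\label{sect:consistency}

Call $P:(0,\infty)\to\R$ a \emph{power sum of order $m$ with exponents in $I$} if
\[
\prod_{i=1}^m\Big(t\frac{\dd}{\dd t}-\beta_i\Big)P=0\quad\text{for some }\beta=(\beta_1,\ldots,\beta_m)\in I^m.
\]
This includes all linear combinations of the $t^{\beta_i}$ and, for exponents listed twice, the $t^{\beta_i}\log t$. The first lemma is a half-line variant of a known bound for real exponential sums \cite[Theorem 2.6]{FY}. The zero count in its proof is classical (see \cite{KS}).

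\begin{lmm}\label{lmm:powers}
Let $I\subset(0,q)$ be a compact interval. There is $K=K(m,I,q)$ such that every power sum of order $m$ with exponents in $I$ satisfies
\[
|P(t)|\le K(1+t^q)\max_{j=1,\ldots,m}|P(j)|,\qquad t>0.
\]
\end{lmm}

\begin{proof}
Put $y_1(u)=P(\e^u)$ and $y_{i+1}=y_i'-\beta_iy_i$, so that $y_{m+1}=0$. Then $Y=(y_1,\ldots,y_m)^\top$ satisfies $Y(u)=\e^{uT_\beta}Y(0)$, where $T_\beta$ is bidiagonal with $\beta$ on the diagonal and ones above it.

Suppose $y_1$ has $m$ zeros. Since $(\e^{-\beta_iu}y_i)'=\e^{-\beta_iu}y_{i+1}$, Rolle's theorem gives a zero of each of $y_1,\ldots,y_m$. The same identity then shows successively that $y_m,\ldots,y_1$ vanish identically. Thus $\max_j|P(j)|$ is a positive continuous function of $(\beta,Y(0))$ on the compact set $I^m\times\{|Y(0)|=1\}$. By homogeneity, $|Y(0)|\le K\max_j|P(j)|$.

Finally, Cauchy's formula $\e^{uT_\beta}=\frac1{2\pi\ii}\oint\e^{uz}(z-T_\beta)^{-1}\dd z$ on the circle with diameter $[0,q]$ gives $\|\e^{uT_\beta}\|\le K(1+\e^{qu})$ for all $u\in\R$ and $\beta\in I^m$.
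\end{proof}

In the two cases we use the following notation.
\[
\begin{array}{c|ccccc}
 &F_\theta&P_\theta(t)&m&I&q\\[2pt]\hline
\text{(a)}&\rho_\theta&\rho_\theta(0)-v_\theta(t)&2n&[2h,2-2h]&2-h\\[2pt]
\text{(b)}&w_\theta&v_\theta(t)-\lambda^2\rho_\theta(0)t^2/2&2n+1&[2h,2]&2+h
\end{array}
\]
In both, \eqref{eq:variance} becomes the Volterra equation
\begin{equation}\label{eq:Volterra}
F_\theta-\lambda^2JF_\theta=P_\theta.
\end{equation}
The next lemma will be applied to differences and to derivatives of \eqref{eq:Volterra}.

\begin{lmm}\label{lmm:key}
There is $\varepsilon=\varepsilon(n,h)\in(0,1)$ with the following property in both cases. Let $F=F_\theta$, where $H_k\in(h,1-h)$ and $\sigma_k>0$ for all $k$, and let $0<\lambda\le\mu\le\varepsilon$. Suppose that
\begin{equation}\label{eq:key}
D-\mu^2JD=P+\delta JF\quad\text{on }(0,\infty),
\end{equation}
where $D$ is bounded, continuous and zero at $1,\ldots,m$, $P$ is a power sum of order $m$ with exponents in $I$, and $\delta\in\R$. Then $\delta=0$ and $P=0$.
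\end{lmm}

\begin{proof}
Let $\|\cdot\|$ be the supremum norm on $(0,m]$, and let $K$ denote constants depending only on $n$ and $h$. Put $r=\|D-P\|$. As $|P(j)|\le r$ for $j=1,\ldots,m$, Lemma~\ref{lmm:powers} gives $|P(t)|\le Kr(1+t^q)$, and so $\|D\|\le Kr$. Now \eqref{eq:key} gives $r\le K\mu^2r+K|\delta|\,\|F\|$. For small $\varepsilon$ the first term is at most $r/2$, and therefore
\begin{equation}\label{eq:P}
|P(t)|\le K|\delta|\,\|F\|(1+t^q),\qquad t>0.
\end{equation}

Let $Mg=\int_0^\infty\mu\e^{-\mu t}g(t)\,\dd t$. By Fubini's theorem $\mu^2MJg=Mg$ for bounded $g$. So $M$ annihilates the left-hand side of \eqref{eq:key}, and
\begin{equation}\label{eq:Laplace}
|\delta\,MF|=\mu^2|MP|\le K\mu^{2-q}|\delta|\,\|F\|.
\end{equation}

It remains to bound $MF$ from below. For $s\ge\lambda$, \eqref{eq:spectral} gives $\int_s^{2s}f_\theta\ge K^{-1}\sum_k\sigma_k^2s^{-2H_k}$. Hence, using $0\le w_\theta\le v_\theta$ in the second line,
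\begin{align*}
\text{(a)}\quad MF&=\int_\R\frac{\mu^2f_\theta(x)}{\mu^2+x^2}\,\dd x\ge\frac15\int_\lambda^{2\lambda}f_\theta\ge\frac{\rho_\theta(0)}K=\frac{\|F\|}K,\\
\text{(b)}\quad MF&=\int_\R\frac{x^2f_\theta(x)}{\mu^2+x^2}\,\dd x\ge\frac12\int_\mu^{2\mu}f_\theta\ge\frac{v_\theta(m)}{K\mu^{2h}}\ge\frac{\|F\|}{K\mu^{2h}}.
\end{align*}
In both cases $\|F\|>0$, so \eqref{eq:Laplace} yields $|\delta|\le K\mu^h|\delta|$. For small $\varepsilon$ this forces $\delta=0$, and then $P=0$ by \eqref{eq:P}.
\end{proof}

\begin{thm}\label{thm:injective}
Let $0<\alpha\le\varepsilon(n,h)/\bar\lambda$, and let $\Phi$ be either of the maps \textup{(a)}, \textup{(b)}. If $\theta\in\Upsilon$ has distinct Hurst indices, then no other point of $\Upsilon$ has the same image under $\Phi$, and $\nabla\Phi(\theta)$ is non-singular.
\end{thm}

\begin{proof}
By \eqref{eq:spectral}, $t\mapsto\rho_\theta(\alpha t)$ is the autocovariance with parameters $\alpha\lambda$, $H_k$, $\alpha^{H_k}\sigma_k$. This change of parameters is a diffeomorphism, so we may assume that $\alpha=1$ and $\bar\lambda\le\varepsilon$.

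Suppose that $\Phi(\theta)=\Phi(\tilde\theta)$ and that one of the two points has distinct Hurst indices. By symmetry assume $\lambda\le\tilde\lambda$. Subtracting the two equations \eqref{eq:Volterra} gives \eqref{eq:key} with
\[
D=F_{\tilde\theta}-F_\theta,\qquad P=P_{\tilde\theta}-P_\theta,\qquad\mu=\tilde\lambda,\qquad\delta=\tilde\lambda^2-\lambda^2.
\]
Here $P$ is a power sum of order $m$: its exponents are the $2H_k$ and $2\tilde H_k$, together with $2$ in case (b). In case (a) its constant term is $D(0)=0$. Lemma~\ref{lmm:key} gives $\lambda=\tilde\lambda$ and $P=0$. Distinct powers are linearly independent, so $v_\theta$ and $v_{\tilde\theta}$ have the same $n$ exponents and the same coefficients. Since the indices are ordered, $\theta=\tilde\theta$.

Next, let a dot denote differentiation along a vector $(\dot\lambda;\dot\bH;\dot\bsigma)$ in the kernel of $\nabla\Phi(\theta)$. Differentiating \eqref{eq:Volterra} gives \eqref{eq:key} with
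\[
D=\dot F_\theta,\qquad P=\dot P_\theta,\qquad\mu=\lambda,\qquad\delta=2\lambda\dot\lambda.
\]
Again $P$ is a power sum of order $m$, now with each $2H_k$ listed twice. Lemma~\ref{lmm:key} gives $\dot\lambda=0$ and $P=0$. By linear independence, all coefficients in
\[
\dot v_\theta(t)=\sum_{k=1}^n\big(\sigma_k\dot\sigma_k+\sigma_k^2\dot H_k\log t\big)t^{2H_k}
\]
vanish. Thus $\dot\bsigma=\dot\bH=0$.
\end{proof}

From now on constants $K$ may depend on $\theta_0$ and on the fixed data of Section~\ref{sect:estimation}, but not on $N$, $\theta$ or the observations.

\begin{thm}\label{thm:consistent}
Let $0<\alpha\le\varepsilon(n,h)/\bar\lambda$, assume \eqref{eq:filters}, and let $\theta_0\in\Theta$ have distinct Hurst indices. Then
\begin{equation}\label{eq:error}
|\hat\theta_N-\theta_0|\le K\big(|Z_N|+N^{-1}\big),
\end{equation}
and $\hat\theta_N\to\theta_0$ almost surely.
\end{thm}

\begin{proof}
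We first show that
\begin{equation}\label{eq:Lipschitz}
|\theta-\theta_0|\le K|\Phi(\theta)-\Phi(\theta_0)|\qquad\text{for all }\theta\in\Upsilon.
\end{equation}
By the inverse function theorem, $\Phi$ has a Lipschitz local inverse on a ball around $\Phi(\theta_0)$, with values in the interior of $\Upsilon$. By Theorem~\ref{thm:injective}, points of this ball have no other preimages. This proves \eqref{eq:Lipschitz} when $\Phi(\theta)$ is in the ball. Outside the ball it follows from $|\theta|\le K(1+|\Phi(\theta)|)$. That bound holds because $\lambda$ and $\bH$ are bounded and
\[
|\bsigma|^2\le K\int_1^2(1-\cos\alpha x)f_\theta(x)\,\dd x\le Kw_\theta(\alpha).
\]

By \eqref{estimator} and the triangle inequality,
\[
|V(\hat\theta_N)-V(\theta_0)|_A\le|\hat\bg_N(\hat\theta_N)|_A+|Z_N|_A\le2|Z_N|_A+N^{-1}.
\]
Together with \eqref{eq:filters} and \eqref{eq:Lipschitz} this gives \eqref{eq:error}. A stationary Gaussian sequence whose autocovariance tends to zero is ergodic \cite{Mar}, and $\rho_{\theta_0}(t)\to0$ by the Riemann--Lebesgue lemma. So $Z_N\to0$ almost surely by the ergodic theorem.
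\end{proof}

\section{Asymptotic Normality}\label{sect:normality}

The filtered sequences have cross-covariances
\[
r_{ij}(p)=\E[\varphi_i(t+p\alpha)\varphi_j(t)]=\sum_{k,s=0}^La^i_ka^j_s\,\rho_{\theta_0}\big(\alpha(p-k+s)\big),
\]
and we define
\begin{equation}\label{eq:Lambda}
\Lambda_{ij}=2\sum_{p\in\Z}r_{ij}(p)^2.
\end{equation}
As in \cite[Lemma 2]{AS24}, we assume that
\begin{equation}\label{eq:memory}
\text{all filters have positive order, or all true Hurst indices are below }\tfrac34.
\end{equation}
The next lemma is the quadratic case of the Breuer--Major theorem \cite{BM}, for which the classical diagonalization argument suffices.

\begin{lmm}\label{lmm:CLT}
Under \eqref{eq:memory} the series \eqref{eq:Lambda} converge, $\sqrt NZ_N\overset{d}{\to}\mathcal N(0,\Lambda)$, and every moment of $\sqrt N|Z_N|$ is bounded in $N$.
\end{lmm}

\begin{proof}
Let $\bar f(x)=\sum_{p\in\Z}f_{\theta_0}(x+2\pi p/\alpha)$. Then
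\[
r_{ij}(p)=\int_{-\pi/\alpha}^{\pi/\alpha}\e^{\ii p\alpha x}\,\hat a^i(\alpha x)\overline{\hat a^j(\alpha x)}\,\bar f(x)\,\dd x.
\]
On this interval $\bar f(x)\le K(1+|x|^{1-2H_n})$, where $H_n$ is the largest true index, and a filter of positive order has $|\hat a(\alpha x)|\le K|x|$. So under \eqref{eq:memory} the integrand is in $L^2$, and $r_{ij}\in\ell^2(\Z)$.

Fix $u\in\R^d$ and put $N'=N-L+1$. The variable $S_N=\sqrt{N'}\,u^\top Z_N$ is a centered quadratic form in the Gaussian vector $(\varphi_\ell(j\alpha))_{\ell,j}$. Diagonalizing, $S_N$ has the law of a finite sum $\sum_s\kappa_s(\xi_s^2-1)$ with independent standard normal $\xi_s$. The norm of a covariance matrix is at most its largest absolute row sum, so
\[
\max_s|\kappa_s|\le\frac{|u|}{\sqrt{N'}}\sum_{i,j}\sum_{|p|<N'}|r_{ij}(p)|\longrightarrow0.
\]
For the limit, discard finitely many $p$ and apply the Cauchy--Schwarz inequality to the rest. Moreover
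\[
2\sum_s\kappa_s^2=\operatorname{Var}S_N=2\sum_{i,j}u_iu_j\sum_{|p|<N'}\Big(1-\frac{|p|}{N'}\Big)r_{ij}(p)^2\longrightarrow u^\top\Lambda u.
\]
Consequently $\E\e^{S_N}$ is finite for large $N$, and
\[
\log\E\e^{S_N}=\sum_s\Big(-\kappa_s-\tfrac12\log(1-2\kappa_s)\Big)\longrightarrow\tfrac12u^\top\Lambda u.
\]
Convergence of the moment generating functions for every $u$ gives both the limit law and the moment bounds.
\end{proof}

\begin{thm}\label{thm:normal}
Under the hypotheses of Theorem~\ref{thm:consistent} and \eqref{eq:memory},
\begin{itemize}
\item[(i)] $\E|\hat\theta_N-\theta_0|^2=O(N^{-1})$;
\item[(ii)] $N^c|\hat\theta_N-\theta_0|\to0$ almost surely for every $c<\frac12$;
\item[(iii)] if $\theta_0$ is an interior point of $\Theta$, which is automatic for $\Theta=\Upsilon$, then
\[
\sqrt N(\hat\theta_N-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,C\Lambda C^\top),
\]
where $G=-\nabla V(\theta_0)$ and $C=(G^\top AG)^{-1}G^\top A$.
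\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:error} and Lemma~\ref{lmm:CLT}, $\E|\hat\theta_N-\theta_0|^p=O(N^{-p/2})$ for every $p>0$. Taking $p=2$ gives (i). Taking $p(\frac12-c)>1$ gives $\E\sum_N(N^c|\hat\theta_N-\theta_0|)^p<\infty$, and hence (ii).

For (iii) we compare $\hat\theta_N$ with the minimizer of the linearized criterion, as in Pakes and Pollard \cite{PP}. The matrix $\Pi G=-\nabla\Phi(\theta_0)$ is non-singular, so $G$ is injective and $C$ is well defined. The point $\theta_N^*=\theta_0-CZ_N$ lies in $\Theta$ with probability tending to one. Both $\theta=\hat\theta_N$ and $\theta=\theta_N^*$ are within $O_{\mathbb P}(N^{-1/2})$ of $\theta_0$, so at both points Taylor's formula gives
\[
\hat\bg_N(\theta)=(Z_N-GCZ_N)+G(\theta-\theta_N^*)+O_{\mathbb P}(N^{-1}).
\]
The first two terms are $A$-orthogonal and $O_{\mathbb P}(N^{-1/2})$. Hence
\[
|G(\hat\theta_N-\theta_N^*)|_A^2=\hat Q_N(\hat\theta_N)-\hat Q_N(\theta_N^*)+O_{\mathbb P}(N^{-3/2}).
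\]
By \eqref{estimator} the left-hand side is $O_{\mathbb P}(N^{-3/2})$. Thus $\sqrt N(\hat\theta_N-\theta_0)=-C\sqrt NZ_N+o_{\mathbb P}(1)$, and Lemma~\ref{lmm:CLT} completes the proof.
\end{proof}

\begin{rem}\label{rem:Lambda}
The formula for $\Lambda$ printed in \cite{AS24} merges the lags $p+k$ and $p-k$, and counts $k=0$ twice. For the filter of order $0$ it gives $8\sum_p\rho_{\theta_0}(p\alpha)^2$, whereas the limiting variance is $2\sum_p\rho_{\theta_0}(p\alpha)^2$. It has to be replaced by \eqref{eq:Lambda}.
\end{rem}

\begin{rem}
As in \cite{AS24,BV}, one may use random weights $A_N$ with eigenvalues in a fixed compact subset of $(0,\infty)$. The proof of \eqref{eq:error} is unchanged, so consistency, (i) and (ii) persist. If $A_N\to A$ in probability, then (iii) persists too, because $\hat Q_N$ changes by $o_{\mathbb P}(N^{-1})$ at the two points compared.
\end{rem}

\section{Counterexamples}\label{sect:examples}

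In both examples we take $\alpha=1$ and $\lambda$ arbitrarily small. By the rescaling in the proof of Theorem~\ref{thm:injective}, they apply to every $\alpha$ and every $\bar\lambda$.

\begin{exm}[The rank condition is not sufficient]\label{ex:filters}
Let $n=1$ and $L=3$. The filters $(1,0,0,0)$, $(1,-2,2,-1)$, $(1,-3,3,-1)$ have orders $0,1,3$, so the matrix $(b^\ell_k)$ has rank $2n+1$, as \cite{AS24} requires. For $\ell=2,3$ write
\[
V_\ell=\sigma^2W_\ell,\qquad W_\ell(\lambda,H)=c_H\int_\R|\hat a^\ell(x)|^2\frac{|x|^{1-2H}}{x^2+\lambda^2}\,\dd x.
\]
Up to and including $\lambda=0$, both $W_\ell$ are positive and continuous, and $W_3$ is $C^1$. The ratio
\[
\frac{W_2(0,H)}{W_3(0,H)}=\frac{8-4\cdot4^H+9^H}{15-6\cdot4^H+9^H}
\]
tends to $\frac12$ as $H\to0$, equals $\frac12$ at $H=\frac12$, and is smaller at $H=\frac14$. So it is not monotone on some interval $[H_*,\frac12]$ with $H_*>0$.

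The quotient $V_3/V_1=2\lambda^{2H}W_3/\Gamma(1+2H)$ increases strictly from $0$ on an interval $0\le\lambda\le\lambda_1$ independent of $H\in[H_*,\frac12]$. For small $\eta>0$, the equations $V_1=1$, $V_3=\eta$ therefore define a continuous curve of parameters indexed by $H\in[H_*,\frac12]$, on which $\lambda\to0$ uniformly as $\eta\to0$. For small $\eta$, $V_2=\eta W_2/W_3$ is not monotone along this curve, so it takes some value twice. Hence, if $h<H_*$, two points of $\Upsilon$ have the same $V$, and the same $\hat Q_N$ for every sample.
\end{exm}

\begin{exm}[No step works for all Hurst indices in $(0,1)$]\label{ex:Hurst}
Iterating \eqref{eq:Volterra} shows that one fOU component has autocorrelation $R_H(\lambda t)$, where
\[
R_H(s)=\cosh s-\sum_{i\ge0}\frac{s^{2H+2i}}{\Gamma(1+2H+2i)}.
\]
This is smooth for $s>0$, $H>-\frac12$, with $R_0=0$ and $R_{H+1}-R_H=s^{2H}/\Gamma(1+2H)$. Put $E=\partial_HR_H|_{H=1}$. Then $R_1=1$, $\partial_HR_H|_{H=0}=E-2\log s+2\Psi(1)$, and as $s\to0$,
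\[
E=s^2(\Psi(3)-\log s)+O(s^4|\log s|),\qquad sE'-2E=-s^2+O(s^4|\log s|).
\]

Let $n=2$, and let $\tau\in(0,1)$ be the share of the second component in $\rho_\theta(0)$. Injectivity of the map (a) is equivalent to that of
\[
(\tau,H_1,H_2,\log\lambda)\longmapsto\big((1-\tau)R_{H_1}(j\lambda)+\tau R_{H_2}(j\lambda)\big)_{j=1}^4.
\]
Take $H_1=\eta$, $H_2=1-\eta$ and let $\eta\to0$. The last column of the Jacobian is $\eta\,[(1-2\tau)sE'-2(1-\tau)]+O(\eta^2)$ at $s=j\lambda$. So the Jacobian determinant divided by $\eta$ tends to
\[
-2\tau(1-\tau)(1-2\tau)\,\Delta(\lambda),\qquad
\Delta(\lambda)=\det[1,\log s,E,sE']_{s=\lambda,\ldots,4\lambda}.
\]
As $\lambda\to0$ we have $\lambda^{-4}\Delta(\lambda)\to\det[1,\log j,j^2\log j,j^2]_{j=1}^4$. This is non-zero by the zero count in the proof of Lemma~\ref{lmm:powers}, with exponents $0,0,2,2$. Taking $\tau=\frac14$ and $\tau=\frac34$, we see that the Jacobian determinant has both signs on the connected open set $\{0<\tau<1,\ 0<H_1<H_2<1,\ 0<\lambda<\bar\lambda\}$. A continuous injection of a connected open subset of $\R^4$ into $\R^4$ has constant local degree, so the map is not injective.
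\end{exm}

\begin{thebibliography}{99}

\bibitem{AS23} H.~M. Almani and T.~Sottinen, \emph{Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes}, Mod. Stoch. Theory Appl., 10 (2023), pp.~343--366.

\bibitem{AS24} H.~M. Almani and T.~Sottinen, \emph{Parameter estimation for multi-mixed fractional Ornstein--Uhlenbeck processes by generalized method of moments}, arXiv:2401.05114 (2024).

\bibitem{BV} L.~A. Barboza and F.~G. Viens, \emph{Parameter estimation of Gaussian stationary processes using the generalized method of moments}, Electron. J. Stat., 11 (2017), pp.~401--439.

\bibitem{BM} P.~Breuer and P.~Major, \emph{Central limit theorems for non-linear functionals of Gaussian fields}, J. Multivariate Anal., 13 (1983), pp.~425--441.

\bibitem{CKM} P.~Cheridito, H.~Kawaguchi, and M.~Maejima, \emph{Fractional Ornstein--Uhlenbeck processes}, Electron. J. Probab., 8 (2003), no.~3.

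\bibitem{FY} O.~Friedland and Y.~Yomdin, \emph{An observation on Tur\'an--Nazarov inequality}, arXiv:1107.0039 (2011).

\bibitem{HH} E.~M. Haress and Y.~Hu, \emph{Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations}, arXiv:2004.05096 (2020).

\bibitem{HR} E.~M. Haress and A.~Richard, \emph{Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise}, arXiv:2306.16272 (2023).

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York, 1966.

\bibitem{Mar} G.~Maruyama, \emph{The harmonic analysis of stationary stochastic processes}, Mem. Fac. Sci. Kyushu Univ. Ser. A, 4 (1949), pp.~45--106.

\bibitem{PP} A.~Pakes and D.~Pollard, \emph{Simulation and the asymptotics of optimization estimators}, Econometrica, 57 (1989), pp.~1027--1057.

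\bibitem{VVITT} M.~Voutilainen, L.~Viitasaari, P.~Ilmonen, S.~Torres, and C.~Tudor, \emph{Vector-valued generalized Ornstein--Uhlenbeck processes: properties and parameter estimation}, Scand. J. Stat., 49 (2022), pp.~992--1022.

\end{thebibliography}

\end{document}
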